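# Fair Public Decisions with Maximin Share Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In public decision making, $n$ players with nonnegative additive utilities must settle several issues, and each decision may benefit many of them. Conitzer, Freeman, and Shah proved that the maximum Nash welfare (MNW) solution is Pareto optimal, is proportional up to one issue, and gives each player $1/n$ of her round robin share. Kahana recently obtained the first two properties together with the full round robin share. We prove that some outcome always has these three properties and also gives every player $3/4$ of her *maximin share*. This extends to matroid constraints. We also determine the exact worst-case guarantees of MNW. For public decisions, it provides a $(1+o(1))\ln n/n$ fraction of the maximin and round robin shares. For private goods, its round robin guarantee over all $n$ is $0.5913\ldots$, which answers a question of Conitzer et al.

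## 1 Introduction

Since Steinhaus [19], a basic demand in fair division has been *proportionality*: each of $n$ players should obtain a $1/n$ fraction of what she could obtain alone. Indivisibility can make this impossible, and there are two common ways to relax it. One forgives a shortfall that a single item would repair. The other lowers the benchmark, most prominently to the *maximin share* [5], which a player secures by forming $n$ bundles and taking the worst.

Conitzer, Freeman, and Shah [7] brought these questions to *public decisions*. Think of housemates who must choose a flat, an internet plan, and a dinner for each evening. Everyone lives with every choice. Their main theorem says that some Pareto optimal outcome is *proportional up to one issue*: each player would reach her proportional share if she could overrule one decision.

This guarantee says little when one issue dwarfs the others. A housemate who loses the choice of flat may lose everything else too, because overruling that one decision would satisfy her. The maximin share protects her on the remaining issues. However, it can only be guaranteed approximately, and when all issues are minor, a constant fraction of it is much weaker than proportionality up to one issue. We therefore want both guarantees from one efficient outcome.

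### 1.1 Our Results

Utilities are nonnegative and additive throughout. Conitzer et al. showed that MNW satisfies Pareto optimality (PO), proportionality up to one issue (Prop1), and a $1/n$ approximation of the round robin share (RRS). Kahana [15] showed that PO, Prop1, and exact RRS are compatible. His mechanism can leave a player with only $1/n$ of her maximin share (MMS), as Example 1 shows.

Our main result, Theorem 1, is that **PO, Prop1, RRS, and $3/4$-MMS can always be satisfied together**. To our knowledge, no constant fraction of MMS was known to be compatible with PO and Prop1 for public decisions, and the combination is new even for private goods.

We then close two gaps in the analysis of MNW in [7].

- For public decisions, its RRS guarantee was known to lie between $1/n$ and $O(\log n/n)$. We show that it equals the positive root $\alpha_n$ of $\alpha(1+\alpha)^{n-1}=1$, and that the same fraction of MMS is guaranteed.
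- For private goods, the guarantee over all $n$ was known to lie between $1/2$ and $2/3$. We show that it equals $0.5913\ldots$.

| Mechanism | PO | Prop1 | RRS | MMS |
|---|---|---|---|---|
| MNW, as analyzed in [7] | ✓ | ✓ | $\ge 1/n$ | not analyzed |
| Kahana [15] | ✓ | ✓ | ✓ | $\le 1/n$ (Ex. 1) |
| **Theorem 1** | ✓ | ✓ | ✓ | $\ge 3/4$ |
| MNW (Theorem 9) | ✓ | ✓ | $\alpha_n$ | $\alpha_n$ |
| MNW, private goods (Theorem 11) | ✓ | ✓ | $0.5913\ldots$ | $\Theta(1/\sqrt n)$ [6] |

*Table 1: Worst-case guarantees. All rows but the last concern public decisions.*

Finding an outcome that satisfies RRS and PO is NP-hard [7]. We can nevertheless compute, in time polynomial in the input size and $1/\varepsilon$, an outcome that satisfies Prop1, RRS, and $\frac34(1-\varepsilon)$-MMS and keeps them under every Pareto improvement.

### 1.2 Related Work

The closest work is Kahana's [15]. He identifies a utility level that forces Prop1 however the utility is obtained. We use this level, and we adapt his counting argument for RRS.

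For private goods, $3/4$-MMS allocations were first obtained by Ghodsi et al. [13], and more simply by Garg and Taki [12] and Akrami et al. [1]. For MMS alone, Huang and Zhou [14] achieve $7/9$ (see also [17]), and no ratio above $20/21$ holds for all $n$ [8]. Less is known about simultaneous guarantees. MNW satisfies PO, envy-freeness up to one good (EF1), and $\Theta(1/\sqrt n)$-MMS [6]. PO, Prop1, and $1/(2n)$-MMS can be achieved in polynomial time [18]. Without PO, EF1 is compatible with $2/3$-MMS [2].

Our algorithm takes its reductions and initial bags from Garg and Taki. The new ingredients are a balanced order for filling the bags and the proof that the resulting procedure meets the Prop1 and RRS levels with no loss.

Garg, Kulkarni, and Murhekar [11] study Prop1, RRS, and PO when a fixed number of public goods is selected. Fain, Munagala, and Shah [9] study group fairness under matroid constraints, which is incomparable with our guarantees.

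## 2 Model

There are players $N=[n]$, with $n\ge2$, and issues $T=[m]$. Issue $t$ has a finite set $A^t$ of alternatives, and player $i$ has utility $u_i^t(a)\ge0$ for $a\in A^t$. An *outcome* $\mathbf c$ selects $c_t\in A^t$ for each $t$ and gives player $i$ utility $u_i(\mathbf c)=\sum_t u_i^t(c_t)$. *Private goods division* is the special case in which each issue is a good and its alternatives name the recipient, who alone benefits.

Let $u^t_{\max}(i)=\max_{a\in A^t}u_i^t(a)$. Sort these $m$ numbers as $v_i(1)\ge\dots\ge v_i(m)$, and put $v_i(r)=0$ for $r>m$. We call the indices $r$ *ranks*. All players weakly prefer smaller ranks. For a set $B$ of ranks, let $v_i(B)=\sum_{r\in B}v_i(r)$. We write $x^+=\max\{x,0\}$.

### 2.1 Efficiency and Fairness

A *Pareto improvement* of an outcome raises some player's utility and lowers nobody's. An outcome is PO if it has no Pareto improvement.

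With $p=\lfloor m/n\rfloor$, the proportional, round robin, and pessimistic proportional shares are
$$\mathrm{Prop}_i=\frac{v_i([m])}{n},\qquad \mathrm{RRS}_i=\sum_{h=1}^{p}v_i(hn),\qquad \mathrm{PPS}_i=\sum_{r=m-p+1}^{m}v_i(r).$$
The maximin share $\mathrm{MMS}_i$ is the maximum of $\min_j v_i(P_j)$ over partitions $(P_1,\dots,P_n)$ of $[m]$ into possibly empty parts. As noted in [7],
$$\mathrm{Prop}_i\ge\mathrm{MMS}_i\ge\mathrm{RRS}_i\ge\mathrm{PPS}_i.$$

An outcome satisfies $\alpha$-MMS if $u_i(\mathbf c)\ge\alpha\,\mathrm{MMS}_i$ for all $i$, and likewise for the other shares. We omit $\alpha$ when it is $1$. An outcome satisfies Prop1 if each player $i$ has an issue $t$ with
$$u_i(\mathbf c)-u_i^t(c_t)+u^t_{\max}(i)\ge\mathrm{Prop}_i.$$

### 2.2 Mechanisms

**Maximum Nash welfare.** MNW takes a largest set $N^+$ of players who can simultaneously have positive utility, and maximizes $\prod_{i\in N^+}u_i(\mathbf c)$. Our guarantees hold however ties are broken.

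**Threshold mechanisms.** Given thresholds $\theta_i$, maximize $\sum_i u_i(\mathbf c)$ subject to $u_i(\mathbf c)\ge\theta_i$ for all $i$. If the constraints are feasible, the result is PO, since a Pareto improvement would be feasible and have a larger sum. Kahana's mechanism has this form, and so does ours.

### 2.3 An Example

**Example 1.** There are $n-1$ large private goods and $n$ small ones. Player 1 values a large good at $n$ and a small good at $1$. Every other player's values are twice hers. Then $\mathrm{Prop}_1=\mathrm{MMS}_1=n$ and $\mathrm{RRS}_1=1$.

Every allocation satisfies Prop1, and Kahana's thresholds are the round robin shares. His mechanism therefore gives player 1 a single small good. This satisfies PO, Prop1, and RRS, but gives her only $1/n$ of her maximin share.

## 3 Simultaneous Satisfiability of Axioms

**Theorem 1.** *Every public decision making problem with nonnegative additive utilities has an outcome that satisfies PO, Prop1, RRS, and $3/4$-MMS.*

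The proof begins with two known lemmas that reduce the task to dividing ranks. The first is due to Bouveret and Lemaître [3] for private goods and is also used in [15].

**Lemma 2.** *Given disjoint sets of ranks $B_1,\dots,B_n$, one can efficiently find an outcome with $u_i(\mathbf c)\ge v_i(B_i)$ for all $i$.*

*Proof.* For $r=1,\dots,m$, let $i$ be the owner of rank $r$, or any player if it has no owner. She selects her favorite alternative on an undecided issue with the largest $u^t_{\max}(i)$. Only $r-1$ issues have been decided, so this gives her at least $v_i(r)$. The other decisions give her nonnegative utility. ∎

A Pareto improvement can destroy Prop1, so we replace Prop1 by Kahana's utility level, written in a form convenient for us. If $v_i(1)\ge\mathrm{Prop}_i$, let $\tau_i=0$. Otherwise consider
$$F_i(x)=x+\sum_r\,(v_i(r)-x)^+ .$$
On $[0,v_i(1)]$ this function is continuous and nonincreasing, and it goes from $n\,\mathrm{Prop}_i$ to $v_i(1)$. Choose $\gamma_i$ in this interval with $F_i(\gamma_i)=\mathrm{Prop}_i$, and let
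$$\tau_i=\mathrm{Prop}_i-\gamma_i=\sum_r\,(v_i(r)-\gamma_i)^+.\tag{1}$$

**Lemma 3** (Kahana [15]). *If $u_i(\mathbf c)\ge\tau_i$, then $\mathbf c$ satisfies Prop1 for player $i$.*

*Proof.* If $v_i(1)\ge\mathrm{Prop}_i$, it suffices to change her top issue. Otherwise let $\Delta=\max_t\big(u^t_{\max}(i)-u_i^t(c_t)\big)$. If $\Delta\ge\gamma_i$, then $u_i(\mathbf c)+\Delta\ge\tau_i+\gamma_i=\mathrm{Prop}_i$. Suppose $\Delta<\gamma_i$. Each issue gives her at least $(u^t_{\max}(i)-\Delta)^+$, so $u_i(\mathbf c)+\Delta\ge F_i(\Delta)\ge F_i(\gamma_i)=\mathrm{Prop}_i$. ∎

We now divide the ranks. Given thresholds $\theta_i\ge0$, player $i$ *accepts* a set $B$ if $v_i(B)\ge\theta_i$, and *rejects* it otherwise. She is *waiting* until she is awarded a set.

> **Algorithm 1.** Start with the ranks $1,\dots,\max\{m,3n\}$.
>
> **Phase 1.** Let $k$ be the current number of waiting players, and let $g_1<g_2<\cdots$ be the ranks not yet awarded. Put
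> $$S_1=\{g_1\},\quad S_2=\{g_k,g_{k+1}\},\quad S_3=\{g_{2k-1},g_{2k},g_{2k+1}\},\quad S_4=\{g_1,g_{2k+1}\}.$$
> Find the first of these sets that some waiting player accepts, award it to such a player, and repeat. The phase ends when nobody is waiting or all waiting players reject all four sets.
>
> **Phase 2.** Fix $k$ and $g_1,g_2,\dots$ as they now stand. Open the $k$ bags $\{g_j,g_{2k+1-j}\}$ for $j\in[k]$. While some player is waiting, perform the first applicable step.
>
> 1. If a waiting player accepts an open bag, award it to her and close it.
> 2. If some rank is unused, add the smallest unused rank to an open bag of minimum cardinality.
> 3. Stop.

At least $3k$ ranks remain at every moment of Phase 1, so the four sets are well defined.

For the next four lemmas, fix arbitrary thresholds and **suppose that player $i$ is still waiting when the algorithm stops**. Write $v=v_i$ and $\theta=\theta_i$. The awarded sets and the open bags partition all ranks into $n$ *bundles*. At least one bag is open; fix one and call it $Q$. Player $i$ rejects every open bag, so $v(Q)<\theta$ and in particular $\theta>0$. Let $\ell(B)$ be the largest rank in a bundle $B$, which is its least valuable one.

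**Lemma 4.**

*(a) Every awarded bundle $B$ satisfies $v(B\setminus\{\ell(B)\})<\theta$.*

*(b) For every $h\in[p]$, the bag $Q$ contains at least $h$ ranks that are at most $hn$.*

*(c) For every awarded bundle $B$, the bag $Q$ contains at least $|B|-2$ ranks smaller than $\ell(B)$.*

*Proof.* (a) For $S_1$ this says $0<\theta$. For $S_2$, $S_4$, or a bag that was never enlarged, what remains is worth at most $v(g_1)$, and $S_1$ was rejected. For $S_3$, what remains is worth at most $v(S_2)$, and $S_2$ was rejected. An enlarged bag was rejected just before $\ell(B)$ was added.

(b) We prove the following statement for every moment of Phase 1:

$(*)$ For each $h\ge1$ such that $g_{hk}$ exists, the final bag $Q$ contains at least $h$ ranks that are at most $g_{hk}$.

Consider first the end of the phase. For $h\le2$, the initial contents of $Q$ suffice. Let $h\ge3$, and suppose that $|Q|\le h-1$ just after $g_{hk}$ is placed. Since $Q$ is always open, every bag enlarged so far had at most $h-1$ ranks when it was chosen. All bags therefore have at most $h$ ranks, and together they hold at most $hk-1$. This is a contradiction.

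Now go backward through Phase 1. At each step $k\ge2$, because $i$ keeps waiting. By inspection, each of $S_1,\dots,S_4$ contains at most $h$ of $g_1,\dots,g_{hk}$. After the step, the rank in position $h(k-1)$ thus exists and is at most the old $g_{hk}$. So $(*)$ after the step implies $(*)$ before it. At the start of the algorithm, $(*)$ gives (b).

(c) There is nothing to prove if $|B|\le2$. For $S_3$, apply $(*)$ with $h=1$ at the moment it is awarded. For an enlarged bag, consider the moment just before $\ell(B)$ is added. Then $Q$ holds at least $|B|-1$ ranks, all smaller than $\ell(B)$. ∎

**Lemma 5.** $\theta>\mathrm{RRS}_i$.

*Proof.* By Lemma 4(b), $\theta>v(Q)\ge\sum_{h=1}^p v(hn)$. ∎

The Prop1 level is harder to protect. It can be arbitrarily close to $\mathrm{Prop}_i$, while many awarded bundles may be worth more than $\mathrm{Prop}_i$ to player $i$. We show that their *combined* surplus is at most $\gamma_i$.

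**Lemma 6.** $\theta>\tau_i$.

*Proof.* Suppose that $\theta\le\tau_i$. Then $\tau=\tau_i$ is positive, so $\gamma=\gamma_i$ is defined. Let $e(r)=(v(r)-\gamma)^+$, and extend $e$ additively to sets. By (1), all ranks together have $e$-value $\tau$ and $v$-value $n(\tau+\gamma)$.

Let $\mathcal O$ be the family of bundles worth more than $\tau+\gamma$, and put $o_B=v(B)-\tau-\gamma>0$ for $B\in\mathcal O$. Since the $n$ bundles have average value $\tau+\gamma$ and $v(Q)<\tau$,
$$\sum_{B\in\mathcal O}o_B>\gamma.\tag{2}$$

Each $B\in\mathcal O$ was awarded, because open bags are worth less than $\tau$. Lemma 4(a) gives $v(\ell(B))>v(B)-\tau=\gamma+o_B$. Hence
$$e(r)>o_B\quad\text{for every rank }r\le\ell(B).\tag{3}$$
In particular, $v(B)=|B|\gamma+e(B)$ and $e(B)\ge|B|\,o_B$.

Choose $D\in\mathcal O$ of minimum cardinality $s$. Equating the two expressions for $v(D)$ gives
$$(s-1)\gamma=o_D+\big(\tau-e(D)\big).$$
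The right side is positive, so $s\ge2$. The term $\tau-e(D)$ is the $e$-value of the ranks outside $D$. By Lemma 4(c) and (3), the bag $Q$ contributes at least $(s-2)o_D$ to it. Each other $B\in\mathcal O$ contributes at least $s\,o_B$. Therefore
$$(s-1)\gamma\ \ge\ (s-1)o_D+s\sum_{B\in\mathcal O\setminus\{D\}}o_B\ \ge\ (s-1)\sum_{B\in\mathcal O}o_B,$$
which contradicts (2). ∎

It remains to show that the guarantee of Garg and Taki [12] survives our filling order and arbitrary thresholds for the other players. The first step below follows [12]. The normalization and the bound on pairs follow [1]. We finish with a weighting argument of the kind used in bin packing.

**Lemma 7.** $\theta>\frac34\mathrm{MMS}_i$.

*Proof.* Suppose not, and scale so that $\theta=3/4$ and $\mathrm{MMS}_i\ge1$.

*Step 1: throughout Phase 1, the remaining ranks can be split into $k$ parts worth at least $1$ each.* This holds initially.

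Suppose $S_{h+1}$ is awarded, where $h\in\{0,1,2\}$. This set consists of the last $h+1$ of $g_1,\dots,g_{hk+1}$. Some part $P$ contains at least $h+1$ of these $hk+1$ ranks. Exchange each member of $S_{h+1}\setminus P$ for a distinct smaller rank in $P\setminus S_{h+1}$. No other part loses value. Now remove $S_{h+1}$ and add the rest of $P$ to another part.

Suppose $S_4$ is awarded. Then $i$ rejected $S_1$ and $S_3$, so $v(S_4)<3/4+1/4=1$. Merge two parts whose union contains $S_4$, and remove $S_4$. The merged part is still worth at least $1$.

*Step 2: normalization.* At the end of Phase 1, decrease values until each of the $k$ parts is worth exactly $1$. Sort the new values as $w_1\ge w_2\ge\cdots$. Then $w_j\le v(g_j)$ for all $j$, and the list $w$ splits into $k$ groups of sum exactly $1$.

Assign $w_j$ to $g_j$. Every set that $i$ rejects has $w$-value below $3/4$. With $s=w_{2k+1}$, the rejection of $S_3$ and $S_4$ gives
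$$s<\tfrac14,\qquad w_1<\tfrac34-s.$$

*Step 3: weights.* Put $b=3/4+s<1$, and give an entry $x$ of the list the weight
$$\omega(x)=\begin{cases}x/b&0\le x\le b/3,\\ 1/3&b/3\le x\le1/3,\\ x&1/3\le x\le2/3,\\ 2/3&x\ge2/3.\end{cases}$$
Note that $\min\{x/b,1/3\}\le\omega(x)\le x/b$.

Every group weighs at least $1$. If its entries are all at most $2/3$, this follows from $\omega(x)\ge x$. Otherwise one entry weighs $2/3$. The others sum to more than $1/4+s\ge b/3$, so they weigh at least $1/3$ together. The total weight is thus at least $k$.

On the other hand, an open bag has $w$-value below $3/4$. An enlarged bag that was awarded has $w$-value below $3/4+s$, by Lemma 4(a). Such bags, including $Q$, weigh less than $1$.

Any other bag is a pair $\{g_j,g_{2k+1-j}\}$. If $w_{2k+1-j}\le1/3$, it weighs at most $2/3+1/3$. If $w_{2k+1-j}>1/3$, it weighs at most $w_j+w_{2k+1-j}$, and we claim this sum is at most $1$. Indeed, each group contains at most two of the first $2k+1-j$ entries. If the sum exceeded $1$, a group containing one of the first $j$ entries would contain no second one of these. This would give $2k+1-j\le j+2(k-j)$, which is false.

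The $k$ bags contain the whole list and weigh less than $k$ in total, a contradiction. ∎

*Proof of Theorem 1.* Set
$$\theta_i=\max\{\tau_i,\ \mathrm{RRS}_i,\ \tfrac34\mathrm{MMS}_i\}.$$
By Lemmas 5–7, Algorithm 1 leaves nobody waiting. By Lemma 2, some outcome meets all the thresholds. The threshold mechanism therefore returns a PO outcome that meets them. This outcome satisfies RRS and $3/4$-MMS by the choice of $\theta_i$, and Prop1 by Lemma 3. ∎

Only Lemmas 2 and 3 used the structure of issues, so the theorem extends to the matroid model of [9]. There, outcomes are the bases of a matroid of rank $m\ge1$, and utilities are nonnegative and additive over elements. Let $v_i(1)\ge\dots\ge v_i(m)$ be the utilities of the elements of a best basis $X_i$ for player $i$, and define the shares from $v_i$ as before. Prop1 now allows each player to exchange at most one element, subject to obtaining a basis.

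**Corollary 8.** *In this model, some basis satisfies PO, Prop1, RRS, and $3/4$-MMS.*

*Proof.* For Lemma 2, an independent set of size $r-1$ can be extended by one of the best $r$ elements of $X_i$, which is worth at least $v_i(r)$.

For Lemma 3, Brualdi's theorem [4] gives, for every basis $\mathbf c$, a bijection $\pi:X_i\to\mathbf c$ that fixes $X_i\cap\mathbf c$ and makes each $\mathbf c-\pi(x)+x$ a basis. Repeat the proof with $u_i(x)$ and $u_i(\pi(x))$ in place of $u^t_{\max}(i)$ and $u_i^t(c_t)$. We still have $\Delta\ge0$, since $X_i$ is a best basis. ∎

## 4 Exact Guarantees of Maximum Nash Welfare

We next determine how far MNW falls short of Theorem 1. Let $\alpha_n\in(0,1)$ solve $\alpha(1+\alpha)^{n-1}=1$. For example, $\alpha_2=0.618\ldots$. At $\alpha=C\ln n/n$ with fixed $C>0$, the left side is $n^{C-1+o(1)}$. Hence $\alpha_n=(1+o(1))\ln n/n$.

**Theorem 9.** *For public decisions with $n\ge2$ players, MNW satisfies $\alpha_n$-MMS, and hence $\alpha_n$-RRS and $\alpha_n$-PPS. For every $n\ge2$, none of these three factors can be increased.*

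We need the following inequality, which is proved in Appendix A.

**Lemma 10.** *Let $\rho=1/(1+\alpha_n)$. Let $(x_{jt})$ be a nonnegative matrix with at most $n-1$ rows, $n$ columns, and all row sums equal to $1$. Let $\xi_1,\dots,\xi_n\ge0$ sum to $1$. Then some column $t$ satisfies $\prod_j(1-x_{jt})\ge\rho^{\,n-\xi_t}$.*

*Proof of Theorem 9.* Write $\alpha=\alpha_n$. Let $\mathbf c$ be an MNW outcome, and fix $i$ with $\mathrm{MMS}_i>0$. Partition the issues into $P_1,\dots,P_n$ so that her favorite alternatives on each part give her at least $\mathrm{MMS}_i$.

First, $i\in N^+$. Otherwise, mark for each $j\in N^+$ one part on which $\mathbf c$ gives $j$ positive utility. Some part is unmarked. Switching it to $i$'s favorites would enlarge $N^+$.

For $j\in N^+$, let $x_{jt}$ be the fraction of $u_j(\mathbf c)$ that comes from $P_t$. Put $\xi_t=x_{it}$ and $K=\mathrm{MMS}_i/u_i(\mathbf c)$. Switching $P_t$ to $i$'s favorites cannot increase the product of utilities over $N^+$, so
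$$(1+K-\xi_t)\prod_{j\in N^+\setminus\{i\}}(1-x_{jt})\le1 .$$
Take $t$ from Lemma 10. By convexity and the identities $\rho^{1-n}=1/\alpha$ and $\rho^{-n}=1+1/\alpha$,
$$1+K-\xi_t\le\rho^{\,\xi_t-n}\le(1-\xi_t)\rho^{-n}+\xi_t\rho^{1-n}=1+\frac1\alpha-\xi_t .$$
Thus $K\le1/\alpha$.

For tightness we adjust the parameters of the example in [7, Theorem 8]. Fix $\beta\in(\alpha,1)$, and take $n$ issues with alternatives $a$ and $b$.

- On every issue, $a$ gives utility $1$ to player 1 only.
- On issue $t\ge2$, $b$ gives utility $1$ to player $t$ only.
- On issue 1, $b$ gives $\beta$ to player 1 and $\alpha$ to everyone else.

Then $\mathrm{PPS}_1=\mathrm{RRS}_1=\mathrm{MMS}_1=1$. Choosing $b$ everywhere gives the product $\beta(1+\alpha)^{n-1}>1$. Choosing $a$ on issue 1 gives a product of $0$ or $1$. Keeping $b$ on issue 1 and choosing $a$ on $r\ge1$ other issues multiplies the first product by $(1+r/\beta)/(1+1/\alpha)^r<1$. So MNW chooses $b$ everywhere, and player 1 receives $\beta$. Let $\beta$ decrease to $\alpha$. ∎

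For private goods, Conitzer et al. asked whether MNW guarantees a constant fraction of RRS larger than $1/2$. It does, and the exact fraction is the reciprocal of the harmonic bin packing constant [16]. Let $d_1=1$ and $d_{k+1}=d_k(d_k+1)$, and put
$$H=\sum_{k\ge1}\frac1{d_k}=1+\frac12+\frac16+\frac1{42}+\dots=1.6910\ldots$$

**Theorem 11.** *For private goods division, MNW satisfies $(1/H)$-RRS, where $1/H=0.5913\ldots$. No larger constant holds for all $n$.*

The proof is in Appendix B.

## 5 Computational Complexity

Finding an outcome as in Theorem 1 is NP-hard, because this is already true for RRS and PO [7, Corollary 13]. The fairness guarantees, however, can be secured efficiently up to a small loss in the MMS factor.

**Theorem 12.** *Given rational nonnegative additive utilities and a rational $\varepsilon\in(0,1)$, one can compute, in time polynomial in the input size and $1/\varepsilon$, an outcome such that it and all its Pareto improvements satisfy Prop1, RRS, and $\frac34(1-\varepsilon)$-MMS.*

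*Proof.* Each $\tau_i$ is found by solving a piecewise linear equation with at most $m$ pieces. Start with $\mu_i=m\,v_i(n)$. We have $v_i(n)\le\mathrm{MMS}_i\le\mu_i$, since the first $n$ ranks can be put in separate parts, and every partition has a part avoiding the first $n-1$ ranks.

Run Algorithm 1 with $\theta_i=\max\{\tau_i,\mathrm{RRS}_i,\frac34\mu_i\}$. If some player $i$ is left waiting, Lemmas 5–7 imply $\mu_i>\mathrm{MMS}_i$. Multiply $\mu_i$ by $1-\varepsilon$ and restart.

This preserves $\mu_i\ge(1-\varepsilon)\mathrm{MMS}_i$. It never happens to a player with $v_i(n)=0$, and it happens at most $1+(\ln m)/\varepsilon$ times to any other player. Once everybody is served, apply Lemma 2. Pareto improvements preserve the thresholds, so Lemma 3 completes the proof. ∎

## 6 Discussion

Prop1, RRS, and PO leave room for a constant fraction of the maximin share, although MNW does not provide one. We have not determined the best constant. It lies between $3/4$ and the upper bound of $20/21$ for MMS alone [8]. In particular, we do not know whether the ratio $7/9$ of [14] can be attained together with the other axioms. Lemmas 5 and 6 use only the properties in Lemma 4, so they apply to any MMS procedure that has those properties.

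Our guarantees concern individual players. It would be interesting to know how much of the group fairness studied in [9] is compatible with them.

## References

1. H. Akrami, J. Garg, E. Sharma, S. Taki. Simplification and improvement of MMS approximation. IJCAI 2023. arXiv:2303.16788.
2. H. Akrami, N. Rathi. Achieving maximin share and EFX/EF1 guarantees simultaneously. arXiv:2409.01963.
3. S. Bouveret, M. Lemaître. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *Auton. Agents Multi-Agent Syst.* 30, 2016.
4. R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1, 1969.
5. E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *J. Political Economy* 119, 2011.
6. I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, J. Wang. The unreasonable fairness of maximum Nash welfare. EC 2016.
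7. V. Conitzer, R. Freeman, N. Shah. Fair public decision making. EC 2017. arXiv:1611.04034.
8. T. Ezra, T. Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085.
9. B. Fain, K. Munagala, N. Shah. Fair allocation of indivisible public goods. EC 2018. arXiv:1805.03164.
10. S. P. Fekete, J. Schepers. New classes of fast lower bounds for bin packing problems. *Math. Programming* 91, 2001.
11. J. Garg, P. Kulkarni, A. Murhekar. On fair and efficient allocations of indivisible public goods. FSTTCS 2021. arXiv:2107.09871.
12. J. Garg, S. Taki. An improved approximation algorithm for maximin shares. arXiv:1903.00029.
13. M. Ghodsi, M. Hajiaghayi, M. Seddighin, S. Seddighin, H. Yami. Fair allocation of indivisible goods: Improvement and generalization. arXiv:1704.00222.
14. X. Huang, S. Zhou. A strongly polynomial-time 7/9-approximation algorithm for maximin share allocations. arXiv:2511.13056.
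15. I. Kahana. An algorithm for fair and Pareto optimal public decisions. arXiv:2612.24407.
16. C. C. Lee, D. T. Lee. A simple on-line bin-packing algorithm. *J. ACM* 32, 1985.
17. Z. Lin, S. Liu, B. Tao, X. Wu, Y. Zhang. $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052.
18. P. McGlaughlin, J. Garg. Improving Nash social welfare approximations. *JAIR* 68, 2020.
19. H. Steinhaus. The problem of fair division. *Econometrica* 16, 1948.

## Appendix A: Proof of Lemma 10

The definition of $\alpha_n$ gives $\rho+\rho^n=1$. By convexity,
$$\rho^s+\rho^{\,n+1-s}\le1\qquad\text{for }1\le s\le n.\tag{4}$$
Write $\Pi_t=\prod_j(1-x_{jt})$. Suppose that $\Pi_t<\rho^{\,n-\xi_t}$ for all $t$. Among such matrices, choose one with the fewest positive entries. Let $G$ be the bipartite graph that joins row $j$ to column $t$ when $x_{jt}>0$.

*The graph $G$ is a forest.* Suppose it has a cycle $t_1,j_1,t_2,\dots,t_r,j_r$, with indices taken cyclically. For each $h$, move mass $\eta\lambda_h$ in row $j_h$ from column $t_{h+1}$ to column $t_h$. The two affected factors of $\Pi_{t_h}$ become
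$$(a_h-\eta\lambda_h)(b_h+\eta\lambda_{h-1})=a_hb_h+\eta(a_h\lambda_{h-1}-b_h\lambda_h)-\eta^2\lambda_h\lambda_{h-1}.$$
Here $a_h=1-x_{j_ht_h}$ and $b_h=1-x_{j_{h-1}t_h}$ are positive, because each row on the cycle has at least two positive entries.

Choose positive $\lambda_1,\dots,\lambda_r$ so that the linear term vanishes for $h=2,\dots,r$. Choose the sign of $\eta$ so that it is nonpositive for $h=1$. Increase $|\eta|$ until an entry reaches zero. Row sums are preserved and no $\Pi_t$ increases, which contradicts minimality.

*Finding a tree.* There are more columns than rows. So there is an inclusion-minimal set $R$ of columns with fewer than $|R|$ neighboring rows. By minimality, $R$ has exactly $|R|-1$ neighbors, and each of them is adjacent to at least two columns of $R$.

The subgraph induced by $R$ and its neighbors is a forest with $2|R|-1$ vertices and at least $2|R|-2$ edges. It is therefore a tree in which every row has degree two. Regard the rows as the edges of a tree on $R$, and root it at any column $t_0$. Let $s_t$ be the sum of $1+\xi_{t'}$ over all columns $t'$ in the subtree of $t$, including $t$.

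*Induction from the leaves.* We claim that if row $j$ joins $t$ to its parent $q$, then $1-x_{jq}\ge\rho^{s_t}$. By induction, the rows joining $t$ to its children contribute a factor of at least $\rho^{\,s_t-1-\xi_t}$ to $\Pi_t$. Hence $1-x_{jt}<\rho^{\,n+1-s_t}$. The subtree has at most $n-1$ columns, so $1\le s_t\le n$. By (4),
$$x_{jq}\le1-x_{jt}<\rho^{\,n+1-s_t}\le1-\rho^{s_t},$$
which proves the claim.

At the root, $s_{t_0}\le n+1$, so the claim gives $\Pi_{t_0}\ge\rho^{\,s_{t_0}-1-\xi_{t_0}}\ge\rho^{\,n-\xi_{t_0}}$. This is a contradiction. ∎

## Appendix B: Proof of Theorem 11

We use two consequences of the recursion: $d_k+1$ divides $d_r$ for $k<r$, and
$$\sum_{k<r}\frac1{d_k+1}=1-\frac1{d_r}.\tag{5}$$

**Packing constraints.** Let $(A_1,\dots,A_n)$ be an MNW allocation, and fix $i$ with $\mathrm{RRS}_i>0$. By Theorem 9 her utility is positive, so scale it to $u_i(A_i)=1$. Give each good $g$ the *size* $z(g)=u_i(g)/(1+u_i(g))$. The total size of $A_i$ is less than $1$.

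Every other bundle $A_j$ has total size at most $1$, by the transfer argument of [6]. If $u_j(A_j)=0$, then PO implies $u_i(A_j)=0$. Otherwise, moving a good $g\in A_j$ to $i$ cannot increase the product of utilities. This gives $z(g)\le u_j(g)/u_j(A_j)$, and we sum over $A_j$.

Let $z_k$ be the size of $i$'s $(kn)$-th most valuable good, with $z_k=0$ for $k>p$. Then $\mathrm{RRS}_i=\sum_k\varphi(z_k)$, where $\varphi(z)=z/(1-z)$. Every nondecreasing $f$ with $f(0)=0$ satisfies $n\sum_kf(z_k)\le\sum_gf(z(g))$. In particular,
$$\sum_kz_k<1.\tag{6}$$

For an integer $d\ge1$, let $f_d(z)$ be the number of positive integers smaller than $(d+1)z$. This is a variant of the dual feasible functions of [10]. On each $A_j$ with $j\ne i$, the values of $f_d$ sum to an integer smaller than $d+1$, hence to at most $d$. On $A_i$ they sum to less than $d$, because $f_d(z(g))=a\ge1$ implies $u_i(g)>a/(d+1-a)\ge a/d$. Therefore
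$$\sum_kf_d(z_k)<d.\tag{7}$$

**The bound $\mathrm{RRS}_i\le H$.** If $z_k\le1/(d_k+1)$ for all $k$, then $\varphi(z_k)\le1/d_k$ and we are done. Otherwise let $r$ be the first index with $z_r>1/(d_r+1)$, and put $d=d_r$. Then $f_d(z_r)\ge1$.

By (5) and (7), some $k<r$ has $f_d(z_k)<d/(d_k+1)$. The right side is an integer, so
$$z_k\le\frac1\sigma-\delta,\qquad\text{where }\sigma=d_k+1,\quad\delta=\frac1{\sigma(d+1)}.$$
If $r=2$, this says $z_1\le1/3<z_2$, which is impossible. Thus $r\ge3$.

Define $y_k=1/\sigma-\delta$ and $y_r=1/d+\delta$. Put $y_h=1/(d_h+1)$ for the other $h<r$, and $y_h=0$ for $h>r$. These numbers sum to $1$, so by (6) each prefix sum of $(z_h)$ is at most the corresponding prefix sum of $(y_h)$. The sequence $\varphi'(z_h)$ is positive and nonincreasing. Convexity and summation by parts give
$$\sum_h\varphi(y_h)-\sum_h\varphi(z_h)\ge\sum_h\varphi'(z_h)(y_h-z_h)\ge0.$$
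It remains to bound $\sum_h\varphi(y_h)$.

If $r=3$, this sum is $\frac34+\frac12+\frac5{16}$ when $k=1$, and $1+\frac25+\frac3{11}$ when $k=2$. Both are below $1.68<H$.

If $r\ge4$, then $d\ge42$, $d\ge\sigma$, and $d/\sigma^2\ge d_{r-1}/(d_{r-1}+1)\ge6/7$. Hence
$$\frac1{d_k}-\varphi(y_k)=\frac{\delta}{(1-1/\sigma)(1-y_k)}\ge\delta\Big(1+\frac1\sigma\Big)\Big(1+\frac1\sigma-\delta\Big)\ge\delta+\frac{2\delta}\sigma\ge\delta+\frac{12/7}{d(d+1)}.$$
Since $y_r\le3/(2d)$, we also have
$$\varphi(y_r)-\frac1d=\delta+\frac{y_r^2}{1-y_r}\le\delta+\frac{9/4}{d(d-3/2)}\le\delta+\frac{19/7}{d(d+1)}.$$
Combining the two estimates,
$$\sum_h\varphi(y_h)\le\sum_{h\le r}\frac1{d_h}+\frac1{d(d+1)}=\sum_{h\le r+1}\frac1{d_h}<H .$$

**Tightness.** Fix $r\ge1$ and $\varepsilon>0$, and let $n=d_{r+1}$. For each $k\le r$, create $n$ goods that player 1 values at $1/d_k$, and split them into sets of size $d_k+1$. Give each set its own *owner*, who values its goods at $1$ and all other goods at $0$. By (5), there are exactly $n-1$ owners. Add one good that only player 1 values, at $1+\varepsilon$. Then $\mathrm{RRS}_1=\sum_{k\le r}1/d_k$.

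Consider the allocation that gives each owner her set and gives player 1 the extra good. Any other PO allocation with a positive product arises from it by moving $a_j$ goods from each owner $j$ to player 1, where some $a_j>0$. Let owner $j$'s set have size $D_j+1$. The move multiplies the product by strictly less than
$$\prod_j\Big(1+\frac{a_j}{D_j}\Big)\Big(1-\frac{a_j}{D_j+1}\Big)=\prod_j\Big(1-\frac{a_j(a_j-1)}{D_j(D_j+1)}\Big)\le1 .$$
So MNW gives player 1 utility $1+\varepsilon$. As $r\to\infty$ and $\varepsilon\to0$, her fraction of $\mathrm{RRS}_1$ tends to $1/H$. ∎
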